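# Learning with two measures at once: the exact trade-off between the error probability and the pure loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pure accuracy, or Cohen's κ, removes from the accuracy the part that is due to chance, and the pure loss is its complement. Wang et al. (2020) bounded the pure loss of the most accurate binary classifier by a factor of order $1/p$ times the optimum, where $p$ is the probability of the minority class. We show that the best factor is $3-4p$. For two classes and every $p<1/2$, we then determine all pairs $(\alpha,\beta)$ such that some classifier is always within a factor $\alpha$ of the least error and a factor $\beta$ of the least pure loss. These guarantees extend to finitely many classes, metric weights and hypothesis spaces that contain the constant classifiers. Uniformly over class distributions, the best common factor is $2$ for deterministic classifiers and $7-4\sqrt2\approx1.3431$ for randomized ones. The factor $2$ is attained by subtracting one third of the random accuracy from the accuracy. For the unrestricted hypothesis space we prove two further results. The best uniform pure-loss factor of a rule that sees only the prior and the posterior of the current instance is an explicit constant $\gamma\approx1.3435$. For quadratically weighted κ, the Bayes rule has the sharp uniform factor $3$.

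**Keywords** Pure accuracy · Cohen's kappa · Surrogate analysis · Class imbalance · Lower bound

## 1 Introduction

An examiner can mark a test by counting the wrong answers, or by comparing this count with what blind guessing would produce. A student who prepares for one marking scheme may be judged by the other. The student will want to know how much can be lost, and whether one way of answering serves both schemes.

Classification has the same two schemes. The accuracy (A) counts correct predictions, and the pure accuracy (PA) first discounts the random accuracy (RA). The corresponding losses are the error probability $L$ and the pure loss $PL$. Let $h_A^*$ and $h_{PA}^*$ minimize them, with optimal values $L^*$ and $PL^*=1-PA^*$. For two classes with minority probability $p$, Wang et al. (2020, Theorems 2 and 3) proved

$$L(h_{PA}^*)\le\Big(\frac1\rho-1\Big)L^*,\qquad \rho=p+\Big(\frac12-p\Big)PA^*, \tag{1}$$

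$$PL(h_A^*)\le\frac{2(1-p)}{p(3-2p)-L^*(1-2p)}\,PL^*. \tag{2}$$

They inferred that PA can replace A under every distribution, whereas A can replace PA only for balanced classes.

In this paper, we determine how far these bounds can be improved. Bound (1) is sharp, and its factor is unbounded under imbalance. The factor in (2), which exceeds $66$ at $p=0.01$, can always be replaced by $3$. In terms of loss ratios, the asymmetry between the measures is therefore the reverse of the inferred one. We go on to find the best compromise between the measures and the best instance-wise replacement for the pure loss.

### 1.1 Related work

The PA coincides with the κ of Cohen (1960), and Cohen (1968) introduced its weighted versions. Feinstein and Cicchetti (1990) observed that high agreement can come with low κ, and Lantz and Nebenzahl (1996) gave the range of κ at a given agreement. These results concern a single confusion matrix. Wang et al. (2023) sharpened the generalization analysis of PA, and Holzmann and Klar (2024) studied the κ-optimal rule under extreme imbalance. To our knowledge, (1) and (2) are the closest earlier comparisons of the two optimal rules.

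On the side of surrogates, a linear-fractional measure is optimized by cost-sensitive classification with a cost that depends on the unknown optimal value (Koyejo et al. 2014; Kotłowski and Dembczyński 2017). We ask what is possible without tuning this cost. Waegeman et al. (2014) showed that minimizing the Hamming loss can cause a large additive regret in the F-measure. Eelbode et al. (2020) found no approximation of the Dice score by a weighted Hamming similarity. Piérard et al. (2026) study compromises between the rankings that two scores induce. Our criterion is different, being the ratio of a loss to its optimum.

Three of our tools are familiar. The triangle inequality is used as in the theory of metric distortion, where it also produces a constant $3$ (Anshelevich et al. 2018). Mixing two classifiers is standard in ROC analysis (Provost and Fawcett 2001). The linearization of a ratio goes back to Dinkelbach (1967).

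### 1.2 Contributions

The results are expressed through an imbalance degree $s\in[0,1]$, which equals $1-2p$ for two classes. The main contributions are the following.

- We give sharp surrogate bounds for $h_A^*$ and $h_{PA}^*$, including the optimal form of (2) for every $p$ and $L^*$.
- We find the trade-off curves between the two losses for deterministic and for randomized classifiers. They are exact for two classes at every $p<1/2$.
- We construct instance-wise rules that need no threshold search, and prove that their worst-case factors are optimal among such rules.

**Table 1** Guaranteed factors for metric weights. The first four rows are sharp for two classes at every $p<1/2$. The last row concerns the unrestricted hypothesis space and is sharp as $p\to0$.

| Classifier | $L/L^*$ | $PL/PL^*$ | Limit as $s\to1$ |
|---|---|---|---|
| $h_A^*$ | $1$ | $1+2s$ | $(1,3)$ |
| $h_{PA}^*$ | $(1+s)/(1-s)$ | $1$ | $(\infty,1)$ |
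| Decomposable surrogate (Sect. 6.1) | $1+s$ | the same | $2$ |
| Mixture of $h_A^*$ and $h_{PA}^*$ | $1+2s/(1+\sqrt{1+s})^2$ | the same | $7-4\sqrt2$ |
| Algorithm 1 | $\gamma$ | the same | $\gamma\approx1.3435$ |

Section 2 fixes the notation, and Sect. 3 gives two examples. Section 4 analyses the optimal rules, Sect. 5 the trade-off and Sect. 6 the instance-wise rules. Section 7 concludes. The proofs are collected in the Appendix.

## 2 Preliminaries

Let the label space $\mathcal Y$ be finite. Let $\pi$ be the law of $Y$, assumed not to be a point mass, and let $\eta(x)$ be its law given $X=x$. Predicting $k$ when the label is $j$ costs $\ell(k,j)$. Except in Sect. 4.2, the weight $\ell$ is a metric on $\mathcal Y$. Put

$$r_x(k)=\sum_j\eta_j(x)\,\ell(k,j),\qquad c(k)=\sum_j\pi_j\,\ell(k,j).$$

Both functions are extended linearly to distributions on $\mathcal Y$. A randomized classifier draws its prediction independently of $Y$ given $X$.

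### 2.1 The definition of the losses and the factors

**Definition 1** (Cohen 1968; Wang et al. 2020) The loss, the random loss and the pure loss of $h$ are

$$L(h)=\mathbb E\,r_X(h(X)),\qquad R(h)=\mathbb E\,c(h(X)),\qquad PL(h)=\frac{L(h)}{R(h)}.$$

For the zero-one weight, $L=1-A$, $R=1-RA$ and $PL=1-PA$. The weight $|k-j|$ gives the linearly weighted κ.

**Definition 2** The imbalance degree is $s=\max_{k\ne j}|c(k)-c(j)|/\ell(k,j)$.

The triangle inequality gives $s\le1$. For the zero-one weight, $s=\max_k\pi_k-\min_k\pi_k$.

Throughout, $\mathcal H$ is a space of deterministic classifiers that contains the constant ones. We assume that $L$ and $PL$ attain their minima $L^*$ and $PL^*$ over $\mathcal H$, at $h_A^*$ and $h_{PA}^*$. We also assume $L^*>0$, since otherwise $h_A^*$ minimizes both. The space is *unrestricted* if it contains all measurable classifiers. In that case both minima are attained, and randomization lowers neither.

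**Definition 3** For $\alpha,\beta\ge1$, a classifier $h$ is $(\alpha,\beta)$-optimal if $L(h)\le\alpha L^*$ and $PL(h)\le\beta PL^*$.

The *binary case* means $\mathcal Y=\{-1,+1\}$, the zero-one weight, an unrestricted $\mathcal H$ and $p=\mathbb P(Y=+1)\in(0,1/2)$. Here $\eta(x)$ denotes the posterior probability of $+1$. If $h$ predicts $+1$ with probability $\psi(x)$, then

$$L(h)=p+\mathbb E[(1-2\eta)\psi],\qquad R(h)=p+s\,\mathbb E\psi,\qquad R(h)-L(h)=2\,\mathbb E[(\eta-p)\psi]. \tag{3}$$

## 3 On the conflict between the two measures

Consider the binary case. For $1\le t\le(1+s)/(1-s)$ and $0<\varepsilon\le1$, let $P_{t,\varepsilon}$ be the following distribution, which has prior $p$.

| Instance | $x_0$ | $x_1$ | $x_2$ |
|---|---|---|---|
| Probability | $1-p-\varepsilon pt$ | $\varepsilon p(1+t)$ | $(1-\varepsilon)p$ |
| $\eta$ | $0$ | $1/(1+t)$ | $1$ |

Let $h_m$ predict $-1$ at $x_0$, predict $+1$ at $x_2$, and predict $+1$ with probability $m$ at $x_1$. By (3),

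$$L(h_m)=\varepsilon p\,[1+m(t-1)],\qquad R(h_m)=p\,[1+s-\varepsilon s+\varepsilon sm(1+t)]. \tag{4}$$

Since $1/(1+t)\ge p$, (3) also gives $PL(h_m)\le1$. An error of probability $w$ at $x_0$ or $x_2$ adds $w$ to $L$ and at most $sw$ to $R$, so it increases both $L$ and $PL$. Every classifier is thus dominated by the $h_m$ that agrees with it at $x_1$. In particular, $L^*=L(h_0)=\varepsilon p$.

**Example 1** (Noisy minority) Let $\varepsilon=1$. Then $PL(h_0)=1$, and $PL(h_m)$ is non-increasing in $m$. Hence $h_0$ is A-optimal, $h_1$ is PA-optimal, and

$$\frac{L(h_1)}{L^*}=t,\qquad\frac{PL(h_0)}{PL^*}=s+\frac{1+s}{t}. \tag{5}$$

Both optimal rules are almost surely unique when $1<t<(1+s)/(1-s)$.

**Example 2** (Nearly separable classes) Fix a classifier $h$ that predicts $+1$ at $x_1$ with probability $m$, and let $\varepsilon\to0$. By (4), $R(h_m)/R(h_0)\to1$. Therefore

$$\liminf_{\varepsilon\to0}\frac{PL(h)}{PL^*}\ge\lim_{\varepsilon\to0}\frac{PL(h_m)}{PL(h_0)}=1+m(t-1). \tag{6}$$

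The prior and the posterior at $x_1$ are the same in the two examples. For intermediate $t$, the pure loss nevertheless asks for opposite predictions at $x_1$. Section 6 measures the cost of this effect.

## 4 Sharp surrogate analysis of the optimal rules

### 4.1 Metric weights

Two classifiers with small losses must have similar random losses.

**Lemma 1** *For every $x$ and all distributions $\phi,\phi'$ on $\mathcal Y$,*

$$c(\phi')-c(\phi)\le s\,[r_x(\phi)+r_x(\phi')].$$

*For all classifiers $h,h'$, we have $R(h')-R(h)\le s\,[L(h)+L(h')]$ and $R(h)\ge L^*$.*

**Theorem 1** *For every distribution,*

$$\frac1{PL^*}-\frac1{PL(h_A^*)}\le2s,\qquad\frac{PL(h_A^*)}{PL^*}\le s+(1+s)\frac{L^*}{L(h_{PA}^*)}. \tag{7}$$

*Consequently, $PL(h_A^*)\le(1+2s)PL^*$ and $(1-s)L(h_{PA}^*)\le(1+s)L^*$. In the binary case, Example 1 gives equality in the second inequality of (7) for every $p$ and $t$, so both factors are sharp.*

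The first inequality implies $PL(h_A^*)\le PL^*+6(PL^*)^2$. The pure-loss ratio of $h_A^*$ thus tends to one as $PL^*\to0$, uniformly over all priors. A factor $3$ can still matter: in Example 1, $PA(h_A^*)=0$ while $PA^*$ can approach $2/3$.

Theorem 1 and the distributions of Sect. 3 settle the question of improving (1) and (2).

**Corollary 1** *In the binary case,*

$$PL(h_A^*)\le\frac{2p(1-p)+(1-2p)L^*}{2p(1-p)-(1-2p)L^*}\,PL^*\le(3-4p)\,PL^*. \tag{8}$$

*For every $p$ and every $L^*\in(0,p]$, some distribution and A-optimal rule give equality in the first inequality. For every $p$ and every $PA^*\in(0,1)$, some distribution and PA-optimal rule give equality in (1).*

### 4.2 Quadratic weights

Ordinal labels are often scored with the weight $(k-j)^2$, which is not a metric. The same constant holds for a different reason.

**Theorem 2** *Let the labels be distinct points of a Euclidean space, let $\ell(k,j)=|k-j|^2$, and let $\mathcal H$ be unrestricted. Then $PL(h_A^*)\le3\,PL^*$ for every distribution. For every such label set with at least two points, the constant $3$ is the smallest possible.*

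## 5 Trade-off analysis of the two measures

By (7), the two optimal rules cannot both be at their worst on one distribution. The next theorem gives the exact gain from choosing between them or mixing them. A mixture follows $h_{PA}^*$ with a fixed probability and $h_A^*$ otherwise.

**Theorem 3** *Let $\alpha,\beta\ge1$.*

*(a) One of $h_A^*$ and $h_{PA}^*$ is $(\alpha,\beta)$-optimal if*

$$\alpha(\beta-s)\ge1+s. \tag{9}$$

*(b) Some mixture of $h_A^*$ and $h_{PA}^*$ is $(\alpha,\beta)$-optimal if*

$$\sqrt{\beta-1}+\sqrt{(1+s)\,\beta\,(1-1/\alpha)}\ge\sqrt{2s}. \tag{10}$$

*(c) In the binary case, fix any $p$. If (9) fails, some distribution with prior $p$ has no deterministic $(\alpha,\beta)$-optimal classifier. If (10) fails, some distribution with prior $p$ has no randomized one.*

For $\alpha=\beta$, conditions (9) and (10) become

$$\alpha\ge1+s\qquad\text{and}\qquad\alpha\ge1+\frac{2s}{(1+\sqrt{1+s})^2}.$$

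The right sides increase to $2$ and $7-4\sqrt2$ as $s\to1$.

In the binary case, randomization is unnecessary when $\eta(X)$ has no atoms. By (3), the threshold rule with the same positive rate as the mixture has the same $R$ and no larger $L$.

## 6 Instance-wise surrogates of the pure loss

The pure loss is non-decomposable, which is why Wang et al. (2020) search for a threshold. We now ask how well it can be minimized one instance at a time.

**Definition 4** An instance-wise rule maps the pair $(\pi,\eta(x))$ to a distribution on $\mathcal Y$, from which the prediction at $x$ is drawn. It is deterministic if this distribution is always a point mass.

The definition covers the pointwise minimizer of any decomposable surrogate, followed by any fixed decoding. Both the surrogate and the decoding may depend on the prior.

### 6.1 Removing a part of the random accuracy

Consider the surrogate

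$$S(h)=(2+s)L(h)-R(h).$$

Given the prior, $S$ is an ordinary cost-sensitive risk. For the zero-one weight, minimizing it means maximizing $A-RA/(2+s)$.

**Theorem 4** *(a) If $\xi\ge0$ and $S(h)\le\inf_{\mathcal H}S+\xi$, then*

$$L(h)\le(1+s)L^*+\frac\xi2,\qquad PL(h)\le(1+s)PL^*+\frac{5\xi}{2R(h)}.$$

*In particular, every minimizer of $S$ over $\mathcal H$ is $(1+s,1+s)$-optimal.*

*(b) In the binary case, for every $p$ and every deterministic instance-wise rule, the supremum of $PL/PL^*$ over the distributions with prior $p$ is at least $1+s$.*

In the binary case, $S$ is minimized by the threshold $1/(3-2p)$. Lemma 1, and hence part (a), remains true when $s$ is replaced by $1$ throughout. Maximizing $A-RA/3$ therefore gives the factor $2$ for both losses, with any number of classes. Over the unrestricted space, this is the rule $\arg\max_k\{\eta_k(x)-\pi_k/3\}$.

### 6.2 The optimal randomized rule

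Define

$$\delta=\max_{0\le u\le1}\left\{\sqrt{(1-u)^4+\frac{2u^2(1-u)}{1+u}}-(1-u)^2\right\},\qquad\gamma=1+\delta\approx1.3435. \tag{11}$$

**Algorithm 1** The plug-in rule with a risk budget

> **Require:** The prior $\pi$ and the posterior $\eta(x)$.
>
> 1. Among the distributions $\phi$ on $\mathcal Y$ with $r_x(\phi)\le\gamma\min_kr_x(k)$, maximize $c(\phi)-\frac75r_x(\phi)$.
> 2. Among the maximizers, take one with the largest $r_x(\phi)$.
>
> **Ensure:** A label drawn from $\phi$.

A solution can be taken at a vertex of the feasible polytope, so it uses at most two labels. Breaking the remaining ties by a fixed order of the supports makes the rule measurable. In the binary case, the probability of predicting $+1$ is

$$\psi=\begin{cases}0,&\eta<(1+5p)/7,\\ \min\{1,\ \delta\eta/(1-2\eta)\},&(1+5p)/7\le\eta<1/2,\\ 1,&\eta\ge1/2.\end{cases}$$

**Theorem 5** *(a) Let $\mathcal H$ be unrestricted. For every finite label set, metric weight and distribution, Algorithm 1 is $(\gamma,\gamma)$-optimal.*

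*(b) There are absolute constants $C,p_0>0$ with the following property. In the binary case, for every $p\le p_0$ and every instance-wise rule, the supremum of $PL/PL^*$ over the distributions with prior $p$ is at least $\gamma-Cp$.*

Part (b) places no constraint on $L$. Thus $\gamma$ is the exact uniform price of minimizing the pure loss instance by instance. Lemma 2 in the Appendix shows that $\gamma>7-4\sqrt2$. When both losses must be controlled, knowledge of the whole distribution therefore helps, although only by about $0.0003$.

**Remark** The upper bounds in Theorems 1, 3, 4 and 5 use only Lemma 1 and the form $R(h)=\mathbb E\,c(h(X))$. For two classes, $1-F_1$ has the form $L/R$ with $c(-1)=p$ and $c(+1)=1+p$, and Lemma 1 holds with $s=1$. These bounds therefore also hold for $1-F_1$, with $s=1$.

## 7 Conclusion

For metric weights, the loss-optimal rule is within a factor $3$ of the least pure loss, while the PA-optimal rule has no uniform factor for the loss. We have given the whole trade-off between these extremes for two classes, together with instance-wise rules whose worst-case factors are optimal. We have not determined the exact curves for a given prior on three or more classes, the curves for quadratic weights, or the best randomized instance-wise factor at a fixed $p$.

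## Appendix: Proofs

**Proof of Lemma 1** For labels $k,k',j$,

$$c(k')-c(k)\le s\,\ell(k,k')\le s\,[\ell(k,j)+\ell(k',j)].$$

Averaging over $j\sim\eta(x)$, $k\sim\phi$ and $k'\sim\phi'$ gives the first claim. Averaging over $X$ gives the second. Finally, $c(k)$ is the loss of the constant classifier $k$, so $c(k)\ge L^*$ for all $k$. □

We will use the consequence $PL^*\le PL(h_A^*)\le1$ without further mention.

**Proof of Theorem 1** Let $t=L(h_{PA}^*)/L^*\ge1$. By Lemma 1,

$$\frac1{PL^*}=\frac{R(h_{PA}^*)}{tL^*}\le\frac{R(h_A^*)+sL^*+stL^*}{tL^*}=\frac1t\Big(\frac1{PL(h_A^*)}+s\Big)+s.$$

Using $t\ge1$ gives the first inequality of (7). Multiplying instead by $PL(h_A^*)\le1$ gives the second. The right side of the second is at most $1+2s$ and its left side is at least $1$, which gives the two consequences. Equality follows from (5), and the endpoints $t=1$ and $t=(1+s)/(1-s)$ attain the two factors. □

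**Proof of Corollary 1** The rule $h_A^*$ predicts $+1$ with probability at least $p-L^*$. By (3) and $L^*\le p$,

$$R(h_A^*)\ge2p(1-p)-sL^*>0.$$

The first inequality of (7) reads $PL(h_A^*)/PL^*\le1+2sL^*/R(h_A^*)$, which gives the first bound in (8). This bound increases with $L^*$ and equals $3-4p$ at $L^*=p$.

For equality, take $P_{1,\varepsilon}$ with $\varepsilon=L^*/p$. By (4), $h_0$ and $h_1$ both have loss $L^*$. Their random losses are $2p(1-p)-sL^*$ and $2p(1-p)+sL^*$, so $h_0$ attains the bound.

For (1), fix $\kappa\in(0,1)$, and put $\rho=p+s\kappa/2$ and $t=1/\rho-1$. Choose $\varepsilon\in(0,1)$ with $(1+s-\varepsilon s)/\varepsilon=1/(1-\kappa)$. By (4),

$$\frac{R(h_0)}{L(h_0)}=\frac1{1-\kappa},\qquad\frac{R(h_1)-R(h_0)}{L(h_1)-L(h_0)}=\frac{s}{1-2\rho}=\frac1{1-\kappa}.$$

Every $h_m$ thus has pure loss $1-\kappa$. Hence $PA^*=\kappa$, the rule $h_1$ is PA-optimal, and $L(h_1)=(1/\rho-1)L^*$. □

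**Proof of Theorem 2** Translate and scale the labels so that $\mathbb EY=0$ and $L^*=1$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. Put $M=\mathbb E[Y\mid X]$, $a=\|M\|$ and $V=\|Y-M\|^2$. For every $h$,

$$L(h)=\|h-M\|^2+V,\qquad R(h)=\|h\|^2+a^2+V=L(h)+2a^2+2\langle h-M,M\rangle.$$

The rule $h_A^*$ almost surely picks a label nearest to $M$. Since $Y$ is itself a label, $\|h_A^*-M\|^2\le V$, and so $V\ge1/2$. Hence

$$\frac{2|\langle h-M,M\rangle|}{L(h)}\le\frac{2a\|h-M\|}{\|h-M\|^2+V}\le\frac a{\sqrt V}\le\sqrt2\,a.$$

As $L(h)\ge1=L(h_A^*)$, we obtain

$$\frac1{PL(h)}\le1+2a^2+\sqrt2\,a,\qquad\frac1{PL(h_A^*)}\ge1+2a^2-\sqrt2\,a.$$

Three times the second bound exceeds the first by $2(1-\sqrt2a)^2\ge0$. This proves the factor $3$.

For sharpness, place Example 1 with $t>1$ on a closest pair of labels, scaled to distance $1$. Any third label costs at least $1$ against both of them. The A-optimal rule is therefore unchanged, and $PL^*$ can only decrease. By (5), the ratio is at least $s+(1+s)/t$, which tends to $3$ as $t\to1$ and $p\to0$. □

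**Proof of Theorem 3** Let $t=L(h_{PA}^*)/L^*$. If $t\le\alpha$, then $h_{PA}^*$ serves in (a) and (b). Assume $t>\alpha$.

(a) By (7) and (9), $PL(h_A^*)/PL^*\le s+(1+s)/\alpha\le\beta$.

(b) Define $z$ by $1+z=s+(1+s)/t$. By (7) and $t>1$, we have $0\le z<2s$. Let $h$ follow $h_{PA}^*$ with probability $m=(\alpha-1)/(t-1)$, so that $L(h)=\alpha L^*$. Put

$$\omega=(1+s)\Big(1-\frac1\alpha\Big),\qquad\lambda=\frac{mt}\alpha=\frac{1-1/\alpha}{1-1/t}=\frac\omega{2s-z}.$$

Then $1-\lambda=(1-m)/\alpha$. Since $R$ is linear under mixing,

$$\frac{PL^*}{PL(h)}=\lambda+(1-\lambda)\frac{PL^*}{PL(h_A^*)}\ge\frac{1+\lambda z}{1+z}. \tag{12}$$

If $z=0$, the proof is complete. If $z>0$, the right side is at least $1/\beta$ exactly when

$$\frac{\beta-1}z+\frac{\beta\omega}{2s-z}\ge1. \tag{13}$$

By the Cauchy–Schwarz inequality and its equality case, the infimum of the left side over $z\in(0,2s)$ is $(\sqrt{\beta-1}+\sqrt{\beta\omega})^2/(2s)$. Condition (10) therefore holds if and only if (13) holds for all such $z$. This proves (b).

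(c) If (9) fails, then $1\le\beta<s+(1+s)/\alpha$, so $\alpha<(1+s)/(1-s)$. Take Example 1 with $t$ slightly larger than $\alpha$. By (5), neither $h_0$ nor $h_1$ is $(\alpha,\beta)$-optimal, and every deterministic classifier is dominated by one of them.

If (10) fails, choose $z\in(0,2s)$ that violates (13), and define $t$ by $1+z=s+(1+s)/t$. Then $1<t<(1+s)/(1-s)$. The violation gives $\omega/(2s-z)<1$, which means $t>\alpha$.

In Example 1, any classifier with loss at most $\alpha L^*$ is dominated by some $h_{m'}$ with $m'\le m=(\alpha-1)/(t-1)$. Its pure loss is therefore at least $PL(h_m)$. By (5), the mixture $h_m$ gives equality in (12). Hence $PL(h_m)>\beta PL^*$. □

**Proof of Theorem 4** (a) Put $R'=R(h)+\xi$. For every $b\in\mathcal H$, the assumption gives

$$R(b)-R'\le(2+s)[L(b)-L(h)]. \tag{14}$$

Lemma 1 gives $R'-R(b)\le s[L(h)+L(b)]+\xi$. Adding the two inequalities yields

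$$L(h)\le(1+s)L(b)+\xi/2, \tag{15}$$

which proves the first claim.

Next, $R'\ge L(h)$. If $L(h)\le L^*$, this follows from Lemma 1. Otherwise, (14) with $b=h_A^*$ gives $R'\ge L^*+(2+s)[L(h)-L^*]\ge L(h)$.

Now take $b=h_{PA}^*$. If $L(b)\le L(h)$, then (14) gives $R(b)\le R'$, and (15) gives

$$L(h)\le(1+s)PL^*R'+\xi/2. \tag{16}$$

If $L(b)>L(h)$, average (14) with the inequality $R(b)-R'\le s[L(b)+L(h)]$ from Lemma 1. This gives

$$R(b)\le R'-L(h)+(1+s)L(b).$$

Multiply by $L(h)/L(b)\le1$ and use $R'\ge L(h)$. We get $L(h)/PL^*\le R'+sL(h)\le(1+s)R'$, so (16) holds again. Dividing (16) by $R(h)$ and using $(1+s)PL^*\le2$ proves the second claim.

(b) Take $t=1+s$. If the rule predicts $-1$ at prior $p$ and posterior $1/(1+t)$, its ratio in Example 1 is at least $1+s$ by (5). If it predicts $+1$, then (6) with $m=1$ gives the same bound in the limit. □

The proof of Theorem 5 needs two lemmas.

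**Lemma 2** *Let $H(u)=2u^2(1-u)/(1+u)-2\delta(1-u)^2$. Then $H\le\delta^2$ on $[0,1]$, with equality at some $u_*\in[3/4,1)$. Moreover, $6-4\sqrt2<0.3432<\delta<0.4$.*

**Proof** Rearranging and squaring in (11) gives $H\le\delta^2$, with equality at a maximizer $u_*$. At $u=3/4$ this reads $\delta^2+\delta/8\ge9/56$, so $\delta>0.3432$.

Since $2u^2/(1+u)\le u$, we have

$$H(u)\le(1-u)-(1+2\delta)(1-u)^2\le\frac1{4(1+2\delta)}.$$

Thus $4\delta^2(1+2\delta)\le1$, which gives $\delta<0.4$. Finally, $H(1)=0$, and for $u\le3/4$,

$$H'(u)=4\delta(1-u)-\frac{4u}{(1+u)^2}(u^2+u-1)\ge\delta-\frac5{16}>0.$$

Hence $3/4\le u_*<1$. □

Put $\theta=7/5$, so that $\gamma<\theta$. Fix $x$, let $a=h_A^*(x)$ be a label minimizing $r_x$, and write $r=r_x(a)$. For a distribution $\chi$ on $\mathcal Y$, define

$$e(\chi)=r_x(\chi)-r\ge0,\qquad g(\chi)=c(\chi)-c(a).$$

Lemma 1 with $s\le1$ gives $g(\chi)\le2r+e(\chi)$. For $y>1$, let $w_y=\max_\chi\{g(\chi)-y\,e(\chi)\}$. If the label $b$ attains this maximum, then

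$$0\le w_y\le2r-(y-1)\,e(b). \tag{17}$$

Let $\phi$ be the distribution chosen by Algorithm 1. It maximizes $g-\theta e$ subject to $e\le\delta r$.

**Lemma 3** *For $y\ge\theta$, put $v=y-\min\{\theta,y/\gamma\}$ and $K(y)=\frac\delta2(\sqrt v+\sqrt{y-1})^2$. Then*

$$\gamma g(\phi)-y\,e(\phi)\ge\gamma\min\{1,K(y)\}\,w_y-(y-\gamma\theta)_+\,\delta r.$$

**Proof** Let $b$ attain $w=w_y$, and write $e_b=e(b)$ and $g_b=g(b)$. Put $m=\min\{1,\delta r/e_b\}$, with $m=1$ if $e_b=0$. The mixture of $a$ and $b$ with weight $m$ on $b$ is feasible, so

$$g(\phi)-\theta e(\phi)\ge m(g_b-\theta e_b). \tag{18}$$

We claim that $e(\phi)\ge me_b$. Otherwise $e(\phi)<\min\{e_b,\delta r\}$, and the optimality of $b$ gives

$$g_b-g(\phi)\ge y\,[e_b-e(\phi)]\ge\theta\,[e_b-e(\phi)].$$

A small move of $\phi$ towards $b$ would then stay feasible, not lower the objective, and increase $r_x$. This contradicts the choice of $\phi$.

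Now write

$$\gamma g(\phi)-y\,e(\phi)=\gamma[g(\phi)-\theta e(\phi)]+(\gamma\theta-y)\,e(\phi).$$

Apply (18) to the first term. In the second, use $e(\phi)\ge me_b$ if $y\le\gamma\theta$, and $e(\phi)\le\delta r$ otherwise. Since $g_b=w+ye_b$, both cases give

$$\gamma g(\phi)-y\,e(\phi)\ge\gamma m(w+ve_b)-(y-\gamma\theta)_+\delta r.$$

If $m=1$, then $m(w+ve_b)\ge w$. If $m<1$, then (17) and the Cauchy–Schwarz inequality give

$$m(w+ve_b)\ge\frac{\delta}{2e_b}\,[w+(y-1)e_b]\,[ve_b+w]\ge K(y)\,w.\qquad\square$$

**Proof of Theorem 5** (a) Let $h$ be the classifier of Algorithm 1. The budget gives $L(h)\le\gamma L^*$. Scale the weight so that $L^*=\mathbb Er=1$, and put $R_A=R(h_A^*)\ge1$ and $y=1/PL^*$. We must show that

$$\Delta:=\gamma R(h)-yL(h)=\gamma R_A-y+\mathbb E[\gamma g(\phi)-y\,e(\phi)]\ge0.$$

The maximum of $R-yL$ over all classifiers is zero, and it is attained pointwise. For $y>1$ this gives $\mathbb Ew_y=y-R_A$.

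*Case 1: $y\le\gamma$.* The label $a$ is feasible, so $g(\phi)\ge\theta e(\phi)\ge e(\phi)$. With $R_A\ge1$, this gives $R(h)\ge L(h)$, and hence $\Delta\ge0$.

*Case 2: $y\ge\theta$.* Put $\mu=\min\{1,K(y)\}$. By Lemma 3 and $R_A\ge1$,

$$\Delta\ge\gamma-y+\gamma\mu(y-1)-\delta(y-\gamma\theta)_+.$$

If $\mu=1$, the right side is $\delta y-\delta(y-\gamma\theta)_+\ge0$. It remains to show that

$$K(y)\ge J(y):=\frac{y-\gamma+\delta(y-\gamma\theta)_+}{\gamma(y-1)}.$$

For $\theta\le y\le\gamma\theta$, we have $v=\delta y/\gamma$. Put $u=\sqrt{v/(y-1)}$, which lies in $(0,1)$ because $y>\gamma$. Then

$$J=1-u^2,\qquad K=\frac\delta2(y-1)(1+u)^2,\qquad y-1=\frac\delta{u^2-\delta(1-u^2)}.$$

So $K\ge J$ is equivalent to $\delta^2\ge H(u)$, which holds by Lemma 2.

For $y\ge\gamma\theta$, we have $v=y-\theta$ and $J=1-\delta\theta/(y-1)$. Since $\gamma\theta>1.88$,

$$K'(y)=\frac\delta2\Big(2+\frac{v+y-1}{\sqrt{v(y-1)}}\Big)\ge2\delta>\frac{1.4\,\delta}{0.88^2}\ge J'(y).$$

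The inequality $K\ge J$ therefore extends from $y=\gamma\theta$ to all larger $y$.

*Case 3: $\gamma<y<\theta$.* By Lemma 2,

$$\gamma K(\theta)=\frac\delta2\Big(\sqrt{1.4\,\delta}+\sqrt{0.4\,\gamma}\Big)^2>\frac\delta2(0.69+0.73)^2>\frac13.$$

Lemma 3, applied at $\theta$, gives $\gamma g(\phi)-y\,e(\phi)\ge\gamma g(\phi)-\theta e(\phi)\ge w_\theta/3$. By (17), a label $b$ attaining $w_y$ has $e(b)\le2r/(y-1)$. Hence $w_\theta\ge w_y-2r(\theta-y)/(y-1)$. Taking expectations and using $R_A\ge1$, we get

$$\Delta\ge\gamma-y+\frac13\Big(y-1-\frac{2(\theta-y)}{y-1}\Big).$$

The right side is concave in $y$. At $y=\theta$ it equals $\delta-4/15>0$. At $y=\gamma$ it equals $(\delta^2+2\delta-0.8)/(3\delta)$, which is positive because $\delta>0.343$. Thus $\Delta\ge0$, and (a) is proved.

(b) Let $u=u_*$ be as in Lemma 2, and put

$$t=1+\frac\delta{1-u},\qquad\sigma=\frac{1-u}{u\delta},\qquad p_0=\frac1{1+t}.$$

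Since $3/4\le u<1$ and $\delta>1/3$, we have $0<\sigma<1$. Fix $p\le p_0$, so that $t\le(1+s)/(1-s)$. Let $m$ be the probability with which the rule predicts $+1$ at prior $p$ and posterior $1/(1+t)$. If $m\ge1-u$, then (6) shows that the supremum is at least $\gamma$.

Suppose that $m<1-u$. Take an instance $x_1$ with probability $\sigma p(1+t)$ and posterior $1/(1+t)$. Give the remaining probability to an instance $x_0$ with posterior

$$\frac{(1-\sigma)p}{1-\sigma p(1+t)}\le p.$$

This distribution has prior $p$. Whatever the rule predicts at $x_0$, (3) shows that its classifier $h$ satisfies

$$R(h)-L(h)\le2\sigma pm,\qquad L(h)\ge p\,[1+\sigma(t-1)m].$$

The quotient of these bounds increases with $m$, and $\sigma(t-1)=1/u$. Substituting $m=1-u$ gives

$$\frac1{PL(h)}\le1+\frac{2(1-u)^2}\delta.$$

The classifier that predicts $+1$ exactly at $x_1$ gives

$$\frac1{PL^*}\ge1+\frac{2\sigma[1-p(1+t)]}{1+1/u}\ge[1-p(1+t)]\Big(1+\frac{2(1-u)}{\delta(1+u)}\Big).$$

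The identity $\delta^2=H(u)$ can be rewritten as

$$\gamma\,[\delta+2(1-u)^2]=\delta+\frac{2(1-u)}{1+u}.$$

Therefore $PL(h)/PL^*\ge\gamma\,[1-p(1+t)]$. This proves (b) with $C=\gamma(1+t)$. □
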